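# DC-Solver Revisited: A Short Convergence Proof via One Error Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** DC-Solver improves a multistep diffusion sampler by adjusting the newest buffered model output before each step. Zhao, Wang, Zhou and Lu state that this dynamic compensation (DC) preserves the convergence order of every predictor-only and every predictor-corrector sampler. We replace their two inductive arguments with one recursion, proved in a few lines, which gives all of their estimates under their hypotheses. As in their proof, the constant may grow with the step index. We show that this is unavoidable: if the constant must be independent of the number of steps, the theorem is false as stated. We then prove that stronger form by a short energy argument, under a sign condition on the sampler's weights. The condition holds for DDIM, DPM-Solver++(2M) and UniPC-$p$ with $p\le3$, and so covers the default DC-Solver.

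## 1 Introduction

Fast samplers of diffusion probabilistic models (DPMs) integrate an ODE while reusing earlier network outputs from a buffer [2, 4]. DC-Solver [1] overwrites the newest buffer entry with an interpolated value, chosen to bring the next iterate closest to the exact trajectory. The main theorem of [1, Appendix B.3] says that a predictor-corrector sampler of order $p+1$ keeps that order under DC. A companion theorem treats predictor-only samplers of order $p$.

The original proofs compare three versions of each step and take about forty displayed formulas. They show that bounds of the right order at earlier steps imply such a bound at the next step, and then apply induction. Each application enlarges the constant, and there are $M$ applications with step size $h=O(1/M)$. The theorem therefore has two readings, and we treat both.

- **The constant may depend on the step index.** This is what the induction in [1] establishes. Theorem 1 proves it for both kinds of sampler at once, for every order and with no added hypothesis. The proof uses one identity twice.
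- **The constant is independent of the number of steps.** This is the usual meaning of convergence order. It cannot be proved in the generality of [1], because Proposition 1 is a counterexample. Theorem 2 proves it under one further assumption, which we verify for the samplers named in the abstract.

The replacement for the proofs in [1] consists of Lemma 1 and Theorem 1 alone. The other results go beyond what those proofs give.

## 2 Related Work

**Fast DPM samplers.** DDIM [3], DPM-Solver++ [4] and UniPC [2] are the base samplers of [1]. Jiao et al. [5] study convergence orders of uncompensated samplers, with constants independent of $M$. We know of no convergence proof for DC other than the one in [1]. We keep two of its ideas: comparing the chosen ratio with the ratio $1$, and recovering the buffer error by dividing by a weight of size $h$.

**Multistep methods.** Faleichik [6] also bounds an optimized step by comparison with a classical one. Our energy argument is in the tradition of Dahlquist [7] and of Nevanlinna and Odeh [8], although it uses none of their theorems. The instability behind our counterexamples is known in other settings. Keller and Du [9] show that recovering derivative values from an exact trajectory can be unstable for Adams methods, and control theory meets the same obstacle as unstable zeros [10]. We show that the DC search can excite this instability and pass it on to the final sample.

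## 3 Method

### 3.1 Preliminaries: Multistep Sampling

Let $t_0,\dots,t_M$ be the timesteps, $h$ the largest step size, and $x_i$ the exact ODE solution at $t_i$. Write $\beta_i(x)=\beta_\theta(x,t_i)$ for the model in any parameterization. With buffer entries $b_j$, step $i$ computes

$$\tilde x_i=A_i\tilde x^{\rm c}_{i-1}+\sum_{m=1}^qB_{i,m}b_{i-m},\tag{1}$$

$$\tilde x^{\rm c}_i=C_i\tilde x^{\rm c}_{i-1}+\sum_{m=1}^qD_{i,m}b_{i-m}+D_{i,0}\beta_i(\tilde x_i).\tag{2}$$

The coefficients are scalars, and unavailable entries are omitted. The buffer length $q$ is any fixed number, which covers both $q=p-1$, as printed in [1], and $q=p$, as in UniPC-$p$.

A predictor-only sampler is the case $C_i=A_i$, $D_{i,m}=B_{i,m}$, $D_{i,0}=0$. We denote the order by $\nu$, so $\nu=p$ in that case and $\nu=p+1$ with a corrector.

### 3.2 Dynamic Compensation as a Perturbation

Fix $K\ge1$. For $j<K$ the buffer stores $b_j=\beta_j(\tilde x_j)$. For $j\ge K$, DC interpolates $\beta_j(\tilde x_j)$ and the $K$ preceding outputs by a polynomial in time. It stores as $b_j$ the value at $\rho_jt_j+(1-\rho_j)t_{j-1}$. The preceding outputs may be taken before or after their own compensation, and all our results hold either way. Put

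$$u_j=b_j-\beta_j(\tilde x_j),\qquad \tilde e_i=\tilde x_i-x_i,\qquad e_i=\tilde x^{\rm c}_i-x_i,$$

with $u_j=0$ for $j<K$.

Let $\|X\|=(\mathbb E|X|^2)^{1/2}$, with inner product $\langle\cdot,\cdot\rangle$. The search chooses $\rho_{i-1}$ to minimize $\|e_i\|$, and the ratio $1$ gives $u_{i-1}=0$. Hence

$$\|e_i\|\le\|\bar e_i\|,\tag{3}$$

where $\bar e_i$ is the error that step $i$ would make with $u_{i-1}=0$ and the same past. Our convergence proofs use no other property of DC.

The bounds in [1] are written with $\mathbb E|X|$. For the $N$ datapoints of the search this makes no difference, since $\mathbb E|X|\le\|X\|\le\sqrt N\,\mathbb E|X|$. For a general law, Lemma 1 and Theorem 1 also hold verbatim in the norm $\mathbb E|X|$ if (3) is taken in that norm, as it is in [1].

## 4 Convergence of DC-Solver

### 4.1 Assumptions

Throughout, $h$ is sufficiently small, and $X=O(a)$ means that $\|X\|$ is at most a constant times $a$. **These constants never depend on the step index, on $h$ or on $M$.**

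**Assumption 1.** The maps $\beta_i$ have a common Lipschitz constant.

**Assumption 2.** $h=O(1/M)$.

**Assumption 3.** $A_i,C_i=O(1)$ and $B_{i,m},D_{i,m}=O(h)$. Moreover, $|D_{i,1}|\ge ch$ for a constant $c>0$.

**Assumption 4 (order $\nu$).** For $i>K$, step $i$ run on the exact inputs $x_{i-1}$ and $\beta_{i-m}(x_{i-m})$, $m\ge1$, has error $O(h^\nu)$ in (1) and $O(h^{\nu+1})$ in (2). The uncompensated steps $i\le K$ have $e_i=O(h^\nu)$ and $\tilde e_i=O(h^{\nu-1})$.

Assumptions 1–3 are those of [1], with all lower bounds but one dropped. Assumption 4 spells out the hypothesis on the base sampler's order as it is used in the proofs of [1].

### 4.2 Local Convergence

Inequality (3) already says that DC does not increase the error of a single step. To follow the buffer as well, we collect all errors in one nondecreasing quantity,

$$R_i=h^\nu+\max_{k\le i}\big(\|e_k\|+h\|\tilde e_k\|+h\|u_{k-1}\|\big).$$

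**Lemma 1.** *Under Assumptions 1, 3 and 4, $R_i=O(R_{i-1})$ for $i>K$.*

*Proof.* Subtract from (1) and (2) the same step run on exact inputs. Whatever the value of $u_{i-1}$, we get

$$\tilde e_i=O\big(R_{i-1}+h\|u_{i-1}\|\big),\tag{4}$$

$$e_i=C_ie_{i-1}+\sum_{m=1}^qD_{i,m}u_{i-m}+O\Big(h^{\nu+1}+h\sum_{m=0}^q\|\tilde e_{i-m}\|\Big),\tag{5}$$

and therefore

$$e_i=D_{i,1}u_{i-1}+O\big(R_{i-1}+h^2\|u_{i-1}\|\big).\tag{6}$$

With $u_{i-1}=0$, (6) gives $\bar e_i=O(R_{i-1})$, so $e_i=O(R_{i-1})$ by (3). With the actual $u_{i-1}$, it then gives $(ch-O(h^2))\|u_{i-1}\|=O(R_{i-1})$. Thus $hu_{i-1}=O(R_{i-1})$, and $\tilde e_i=O(R_{i-1})$ by (4). ∎

### 4.3 Global Convergence

**Theorem 1.** *Under Assumptions 1–4 there is a constant $\Gamma$ such that, for $1\le i\le M$,*

$$\|\tilde x^{\rm c}_i-x_i\|+h\|\tilde x_i-x_i\|+h\|b_{i-1}-\beta_{i-1}(x_{i-1})\|\le\Gamma^ih^\nu.\tag{7}$$

*Proof.* The left side is $O(R_i)$ by Assumption 1, and $R_K=O(h^\nu)$ by Assumption 4. Iterate Lemma 1. ∎

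For a predictor-corrector sampler, (7) gives order $p+1$ for the corrected iterates and order $p$ for the predicted iterates and the buffer. For a predictor-only sampler it gives order $p$ for the iterates and $p-1$ for the buffer. These are exactly the two induction statements $P_i$ of [1], with the dependence on $i$ made visible.

To remove the factor $\Gamma^i$, we must account for the later steps in which $u_j$ acts, since the search ignores them. Set $D_{i,m}=0$ for $m>q$. For $K\le j\le k\le M-q$, define

$$S_j=\sum_{m\ge1}D_{j+m,m},\qquad \Theta_{jk}=\Theta_{kj}=\frac1{S_j}\sum_{m\ge k-j+2}D_{j+m,m}.$$

Here $S_j$ is the total weight given to $b_j$, and $\Theta_{jk}$ is the fraction of it still to be applied after step $k+1$.

**Assumption 5.** $C_i=1+O(h)$, $|S_j|\ge ch$, and the matrix $\Theta$ is negative semidefinite.

This assumption involves only the coefficients of the base sampler.

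**Theorem 2.** *Under Assumptions 1–5, (7) holds with $\Gamma^i$ replaced by a constant independent of $i$ and $M$.*

*Proof.* Put $v_j=S_ju_j$, and add the pending compensation to the error:

$$z_K=e_K,\qquad z_{k+1}=e_{k+1}+\sum_{j=K}^k\Theta_{jk}v_j\quad(K\le k\le M-q).$$

The sum has fewer than $q$ nonzero terms, with bounded coefficients. By Lemma 1, $e_{k+1}$, $v_k$, $z_k$ and $z_{k+1}$ are all $O(R_k)$.

Let $\eta_k=1$ for $k<K+q$ and $\eta_k=h$ otherwise, so that $\sum_k\eta_k=O(1)$. Since $\tilde e_i=O(R_{i-1})$ for $i>K$, the remainder in (5) at $i=k+1$ is $O(\eta_kR_k)$. By definition, $S_k(1-\Theta_{kk})=D_{k+1,1}$, and $S_j(\Theta_{j,k-1}-\Theta_{jk})=D_{k+1,k+1-j}$ for $j<k$. So (5) becomes

$$z_{k+1}=z_k+v_k+O(\eta_kR_k).\tag{8}$$

Let $\mu=1-\Theta_{kk}\ge1$. Removing $u_k$ moves the predictor by $O(h\|u_k\|)=O(R_k)$, so $\bar e_{k+1}=e_{k+1}-\mu v_k+O(hR_k)$. Squaring (3) and dividing by $\mu$ gives

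$$2\langle e_{k+1},v_k\rangle\le(1-\Theta_{kk})\|v_k\|^2+O(hR_k^2).$$

Together with (8), this yields

$$\begin{aligned}\|z_{k+1}\|^2-\|z_k\|^2&=2\langle z_{k+1},v_k\rangle-\|v_k\|^2+O(\eta_kR_k^2)\\&\le\Theta_{kk}\|v_k\|^2+2\sum_{j=K}^{k-1}\Theta_{jk}\langle v_j,v_k\rangle+O(\eta_kR_k^2).\end{aligned}$$

Sum over $K\le k<n$, where $n\le M-q+1$. The terms containing $\Theta$ add up to $\sum_{j,k<n}\Theta_{jk}\langle v_j,v_k\rangle\le0$. Hence

$$\|z_n\|^2=O(W_n),\qquad W_n:=h^{2\nu}+\sum_{k=K}^{n-1}\eta_kR_k^2.$$

The sequence $W_n$ is nondecreasing. So for $K\le k<n$, (8) bounds $v_k$, and with it $hu_k$, by $O(\sqrt{W_n})$. The same bound follows for $e_{k+1}$ from the definition of $z_{k+1}$, and it holds for $h\tilde e_{k+1}=O(hR_k)$. Thus $R_n^2=O(W_n)$.

It follows that $W_{n+1}\le(1+O(\eta_n))W_n$. Since $\sum\eta_n=O(1)$, we get $R_{M-q+1}=O(h^\nu)$. Lemma 1 covers the last $q-1$ steps. ∎

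## 5 More Analyses

**Samplers satisfying Assumption 5.** Suppose the noise schedule $\alpha_t,\sigma_t$ is smooth and positive on the closed sampling interval. Suppose also that the steps $h_i$ in half log-SNR are comparable to $h$, with $h_{i+1}/h_i\to1$ uniformly.

For the samplers below, $C_i$ is a ratio of consecutive values of $\alpha$ or $\sigma$, so $C_i=1+O(h)$. Put $\kappa_i=-\sigma_{t_i}h_i$ for noise prediction and $\kappa_i=\alpha_{t_i}h_i$ for data prediction. By their defining formulas [2–4], the weights $D_{i,m}/\kappa_i$ form a quadrature rule on $[0,1]$ with nodes tending to $1-m$. The rule is exact up to $O(h)$ on monomials of degree less than the number of nodes. Inverting this Vandermonde system shows that the weights tend uniformly to the classical Adams weights $d_m$ [11, §III.1]. As $\kappa_{i+1}/\kappa_i\to1$, we obtain the following limits.

| Sampler | $(d_1,\dots,d_q)$ | $\Theta_{jj}$ | $\Theta_{j,j+1}$ |
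|---|---|---|---|
| DDIM | $1$ | $0$ | $0$ |
| UniPC-1 | $1/2$ | $0$ | $0$ |
| DPM-Solver++(2M), UniP-2 | $(3,-1)/2$ | $-1/2$ | $0$ |
| UniPC-2 | $(8,-1)/12$ | $-1/7$ | $0$ |
| UniP-3 | $(23,-16,5)/12$ | $-11/12$ | $5/12$ |
| UniPC-3 | $(19,-5,1)/24$ | $-4/15$ | $1/15$ |

In every row $\sum_{m\ge1}d_m>0$, which gives the lower bound on $|S_j|$. In the first two rows $\Theta=0$ exactly. In the others, for small $h$, $\Theta$ is tridiagonal and strictly diagonally dominant with negative diagonal. So Assumption 5 holds in all cases.

**An extra assumption is necessary.** In the following example the search cancels each error exactly, while the buffer error doubles at every step.

**Proposition 1.** *There are a second-order predictor-corrector sampler, a smooth model and starting values satisfying Assumptions 1–4 for every $\nu$, with $K=2$, such that the final error is $O(2^{-M})$ without DC and at least $7h/10$ with DC, for all $M\ge21$.*

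*Proof.* Take $t_i=ih$, $h=1/M$, $A_i=C_i=1$ and

$$(B_{i,1},B_{i,2})=\tfrac h2(3,-1),\qquad(D_{i,0},D_{i,1},D_{i,2})=\tfrac h{10}(7,1,2).$$

Both rules integrate linear functions exactly, so the sampler has order two on smooth problems. Let $\psi$ be smooth, with $\psi=0$ on $[-2,2]$ and $\psi=1$ outside $(-3,3)$. In $\mathbb R^2$, with the single datapoint $x(0)=0$, consider

$$\dot x=\beta(x,t)=\big(t,\ \psi(x^{(1)}-t^2/2)\big).\tag{9}$$

The solution is $(t^2/2,0)$, and both local errors vanish. Start from exact values at steps $0,1,2$, except that $e_2=(\varepsilon,0)$ with $\varepsilon=2^{4-M}/10$. The assumptions hold for every $\nu$, and without DC the error stays equal to $(\varepsilon,0)$.

With DC, write $y_j=hu_j^{(1)}$. Then

$$e_i^{(1)}=e_{i-1}^{(1)}+\frac{y_{i-1}+2y_{i-2}}{10},\qquad \tilde e_i^{(1)}=e_{i-1}^{(1)}+\frac{3y_{i-1}-y_{i-2}}2.$$

We show by induction on $j$, for $2\le j\le M-2$, that the search selects $y_j=-10\varepsilon(-2)^{j-2}$, that $e_{j+1}=0$, and that all second coordinates remain zero. This value of $y_j$ gives $e_{j+1}^{(1)}=0$ and $|\tilde e_{j+1}^{(1)}|\le\frac74|y_j|<2$. Hence $\psi$ vanishes and $e_{j+1}=0$. No other value gives zero error, so every minimizer produces this one, provided some ratio attains it.

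Put $s=\rho_j-1$. Interpolating uncompensated outputs gives $y_j=sh^2$, which takes every value. Interpolating compensated outputs gives

$$y_j=sh^2-s(s+2)y_{j-1}+\tfrac12s(s+1)y_{j-2}.$$

For $j=2$ this is again $sh^2$. For $j>2$ it vanishes at $s=0$, and its leading coefficient $-y_{j-1}+y_{j-2}/2$ has the sign of the target $-2y_{j-1}$. So the target is attained, and the induction is complete.

Now $|y_{M-2}|=1$. Whatever the last ratio is, $\tilde e_M^{(1)}=15e_M^{(1)}-\frac72y_{M-2}$. Either $|e_M^{(1)}|\ge1/30\ge7h/10$, or else $|\tilde e_M^{(1)}|\ge3$ and $e_M^{(2)}=7h/10$. ∎

With $p=3$, this example also has the printed buffer length $q=p-1$ and satisfies every coefficient bound of [1]. Appendix A shows that classical Adams pairs of high order fail in the same way.

**A repair for every order.** Suppose $u_j$ is used in step $j+1$ only and then discarded. The terms with $m\ge2$ disappear from the first sum in (5), and the proof of Theorem 2 runs with $S_j=D_{j+1,1}$ and $\Theta=0$. This variant keeps the order, uniformly in $M$, for every sampler satisfying Assumptions 1–4 and $C_i=1+O(h)$.

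**Limitations.** Assumption 5 is sufficient, and we do not claim that it is necessary. As in [1], the warm-up steps are assumed accurate to the stated order, and errors are measured under the law used in the search. Ratios predicted by regression are covered only if they satisfy (3). The counterexamples are synthetic and do not bear on the experiments of [1].

## 6 Conclusions

The convergence estimates of [1] follow from using identity (6) twice, once to bound the new error and once to bound the compensation. In general their constants cannot be made independent of the number of steps. A sign condition on the pending weights makes them so, and it holds for UniPC-$p$ with $p\le3$, on which DC-Solver is built.

## Appendix A. Adams Pairs of High Order

This appendix is not needed for Theorems 1 and 2. It shows that restricting to $q=p$ and standard weights does not rescue the uniform statement.

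Take $t_i=ih$, $h=1/M$, $A_i=C_i=1$, $B_{i,m}=ha_m$ and $D_{i,m}=hd_m$, with the $p$-step Adams–Bashforth and Adams–Moulton weights [11, §III.1]. This pair has order $p+1$. Put $a(\zeta)=\sum_{m=1}^pa_m\zeta^{m-1}$ and $d(\zeta)=\sum_{m=1}^pd_m\zeta^{m-1}$. The weights are given by

$$a(\zeta)=\sum_{l=0}^{p-1}\gamma_l(1-\zeta)^l,\qquad\gamma_l=\int_0^1\binom{s+l-1}{l}ds,\qquad d_m=\int_0^1\prod_{\substack{0\le k\le p\\k\ne m}}\frac{s-k}{m-k}\,ds.$$

**Proposition 2.** *Let $p$ be sufficiently large and $K=1$. For a suitable smooth Lipschitz $\psi$ in (9) and infinitely many $M$, an exponentially small starting error leads under DC to $\|e_M\|\ge d_0h$, where $d_0>0$.*

*Proof.* We first find a zero of $d$ in the open unit disc. For $m\ge1$,

$$d_m=(-1)^{m-1}\binom pm\int_0^1\frac{1-s}{m-s}\,w(s)\,ds,\qquad w(s)=s\prod_{k=2}^p\Big(1-\frac sk\Big).$$

The normalized density $w$ concentrates at $0$ as $p\to\infty$, because $\sum1/k$ diverges. So $d_2/d_1\sim-p/4$ and $d_3/d_1\sim p^2/18$. The sum of $\zeta^{-2}$ over the $p-1$ zeros of $d$ is $(d_2/d_1)^2-2d_3/d_1\sim-7p^2/144$. For large $p$, some zero therefore satisfies $0<|\zeta_0|<1$.

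Next, $a(\zeta_0)\ne0$. The two rules agree on polynomials of degree less than $p$, so they differ by a multiple of the $p$-th difference:

$$d_0+\zeta d(\zeta)-\zeta a(\zeta)=d_0(1-\zeta)^p.$$

If $a(\zeta_0)=0$, then $\omega=1-\zeta_0$ has modulus one, and $\zeta_0a(\zeta_0)=0$ reads

$$\gamma_0=\sum_{l=1}^{p-1}(\gamma_{l-1}-\gamma_l)\omega^l+\gamma_{p-1}\omega^p.$$

The coefficients on the right are positive and sum to $\gamma_0$. As in the Eneström–Kakeya argument, this forces $\omega=1$, a contradiction.

Start with exact outputs at $t_{2-p},\dots,t_1$ in the buffer and $e_1=(\varepsilon,0)$. With $y_j=hu_j^{(1)}$, the errors $e_i^{(1)}$ vanish for $i\ge2$ exactly when $\sum_{j\ge1}y_j\zeta^{j-1}=-\varepsilon/d(\zeta)$. In that case $\tilde e_i^{(1)}=\varepsilon\pi_i$, where $\sum_{i\ge2}\pi_i\zeta^{i-2}=1-a(\zeta)/d(\zeta)$.

This function has a pole at $\zeta_0$, so $\Lambda^{-i}|\pi_i|$ is unbounded for some $\Lambda>1$. Its successive maxima give infinitely many $M$ with $|\pi_M|\ge\Lambda^M$ and $|\pi_i|\le|\pi_M|/\Lambda$ for all $i<M$.

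Let $\delta=(1-1/\Lambda)/3$. Take $\psi(\xi)=0$ for $|\xi|\le1/\Lambda$ and $\psi(\xi)=1$ for $|\xi|\ge1-2\delta$. Choose $\varepsilon$ with $\varepsilon|\pi_M|\in[1-\delta,1]$, avoiding the finitely many values for which some $y_j$ with $j<M$ equals $h^2$. Then $\varepsilon\le\Lambda^{-M}$.

Linear interpolation gives $y_j=(\rho_j-1)h^2$ or $y_j=(\rho_j-1)(h^2-y_{j-1})$, depending on the convention, so every target is attainable. As in Proposition 1, the search makes $e_i=0$ for $2\le i<M$. At the last step, $\tilde e_M^{(1)}=\varepsilon\pi_M+(a_1/d_1)e_M^{(1)}$. Hence either $|e_M^{(1)}|\ge\delta d_1/a_1$, which exceeds $d_0h$ for large $M$, or $e_M^{(2)}=d_0h$. ∎
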